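# Stochastic Quantization Does Not Always Enable Privacy in Decentralized Optimization: An Exponential Gap and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic quantization both shortens and randomizes messages. This suggests that a decentralized optimization problem solvable with few bits should also be solvable with differential privacy, at a modest cost in accuracy. We show that the worst-case cost is exponential. For any fixed number $m\ge2$ of agents, we construct problems that a stochastic $B$-bit protocol solves with error $2^{-\Omega(B)}$, but on which every $(\epsilon,\delta)$-differentially private protocol has error $2^{\Omega(B)}$. This holds for every fixed $\epsilon$ and every fixed $\delta<1-1/m$, even if the private protocol sends infinitely many real-valued messages. Both the growth rate and the threshold are tight: additional error $2^{O(B)}$ always suffices, and $O(B)$ suffices when $\delta>1-1/m$. If the $B$-bit protocol has no shared randomness, so that ternary quantization is its only source of randomness, the gap is still $2^{\Omega(\sqrt B)}$. For deterministic quantization, by contrast, the cost is polynomial in $B$. The lower bound extends to linear objectives, to smooth non-convex objectives, and to record-level privacy.

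## I. Introduction

Agents that minimize a sum of local objectives over a network face two constraints. Bandwidth is limited, which motivates stochastic quantization [1]. Messages can also reveal the data behind them [2], which motivates differential privacy.

Wang and Başar [3] proposed to meet both constraints with one mechanism. They gave a decentralized algorithm that converges under stochastic ternary quantization, and used the quantizer's randomness to obtain $(0,\delta)$-differential privacy in each iteration. Later work treats other compressors [4] and infinite horizons with streaming data [5]. Other schemes combine quantization with added noise [6], [7]. For mean and frequency estimation, the stricter of the two constraints is known to determine the optimal error [8].

These results concern particular algorithms or tasks. Behind them is a general question: *if a problem can be solved accurately with few quantized messages, can it also be solved accurately and privately?*

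The closest earlier answer is due to McGregor et al. [9]. They showed that a deterministic two-party protocol with $B$ bits and $R$ rounds, approximating a function of sensitivity one, can be made $\epsilon$-differentially private with additional error $O(BR/\epsilon)$. Their argument also applies to optimization. It relies on every possible transcript being correct, so it does not cover stochastic quantization. Exponential separations are known between models of interaction in local privacy [10], and for the memory of private streaming algorithms [11]. Those results restrict the resources of the private algorithm. We know of no earlier superpolynomial gap between randomized communication and the error of unrestricted private protocols.

This paper answers the question for stochastic protocols. Error is measured in units of the change in one objective that privacy must hide. The contributions are as follows.

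1. We construct problems that are solved almost exactly with $B$ bits in three rounds, but on which every private protocol has error $2^{\Omega(B)}$. An upper bound of $2^{O(B)}$ matches this.
2. We determine how weak privacy must be for the gap to close. On these problems, an $(\epsilon,\delta)$-private protocol avoids exponential error with probability at most $\frac{m}{m-1}\delta+o(1)$. This is attained by occasionally having all agents but one publish their data.
3. We obtain a gap of $2^{\Omega(\sqrt B)}$ when the $B$-bit protocol uses no randomness other than the ternary quantizer of [3].
4. We show that the gap requires dependence between the objectives. For independent random objectives, any stochastic protocol can be made private at polynomial average cost.

The lower bound adapts the heavy-query method from the study of key agreement [12], [13] and combines it with Gaussian hypercontractivity. The removal of shared randomness uses Reed–Muller testing, as in the short code of [14].

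Sec. II formulates the problem and Sec. III gives the upper bounds. Sec. IV presents the hard problem and a quantized algorithm for it. Sec. V analyzes the algorithm's accuracy. Sec. VI proves the main result, Theorem 3, and Sec. VII concludes.

**Notation:** We write $[N]=\{1,\dots,N\}$ and $t_+=\max(t,0)$. Symmetric difference is $\triangle$. For $t\in\mathbb Z_Q$, $|t|$ is the circular distance to zero. For measures $P$ and $P'$, $P\wedge P'$ is their minimum, and $dP'/dP$ is the density of the absolutely continuous part of $P'$. Implied constants may depend on $m$.

## II. Problem Formulation

We consider $m\ge2$ agents solving
$$
\min_{\omega\in\Omega} f(\omega),\qquad f=\frac1m\sum_{i=1}^m f_i, \tag{1}
$$
where only agent $i$ knows $f_i$. A *problem* consists of a finite set $\Omega$ and bounded classes $\mathcal F_i\subset\mathbb R^\Omega$. Every element of $\mathcal F_1\times\dots\times\mathcal F_m$ is an *instance*, so no promise links different agents' objectives. Continuous domains are treated in Corollary 2.

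A *protocol* may begin with a public random seed. The agents then broadcast messages one at a time. The history determines the speaker, and the law of each message depends on the history and the speaker's objective. Private memory is covered by taking conditional laws. Messages may be real vectors, and there may be countably many.

The *transcript* consists of the seed and all messages, and it determines the output $\omega$. The error of the output is $f(\omega)-\min f$. The error of a protocol is its worst expected error over instances. A *$B$-bit protocol* sends $B$ bits in total.

**Remark 1.** With threshold one, the ternary quantizer of [3] maps $p\in[0,1]$ to $1$ with probability $p$ and to $0$ otherwise. Any $B$-bit protocol without a seed can therefore be run with this quantizer as its only source of randomness. A seed models shared dithers and random sketches.

The adversary is a computationally unbounded eavesdropper who sees the transcript. As in [15], adjacency is a bound on the distance between objectives.

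**Definition 1.** Two instances are *adjacent* if they differ only at one agent $i$, and $\|f_i-f_i'\|_\infty\le1$. A protocol is *$(\epsilon,\delta)$-private* if its transcript laws $P,P'$ on any adjacent instances satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for every event $S$.

**Remark 2.** Broadcast can simulate any interaction graph, so our lower bounds hold for every topology. For $m=2$ they also hold against an honest-but-curious agent, who sees the whole transcript.

## III. Conditions Under Which Quantization Enables Privacy

We first bound the cost of privacy from above. Part 1) below is the argument of [9]. Parts 1), 2) and 4) use the exponential mechanism [16]. Part 2) is an interactive version of the link between that mechanism and rate-distortion theory [17].

**Theorem 1.** *Suppose a $B$-bit protocol has error $\alpha$, and let $0<\delta\le1$.*

1. *If the protocol is deterministic, some $(0,\delta)$-private protocol has error $\alpha+O(B^{3/2}/\delta)$.*
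2. *If the $f_i$ are independent random objectives and errors are averaged over them, the same bound holds for stochastic protocols.*
3. *In general, some $(\epsilon,\delta)$-private protocol has error $\alpha+O(B2^B/(\epsilon+\delta))$. Here $\delta=0$ is allowed if $\epsilon>0$.*
4. *If $\delta>1-1/m$, some $(0,\delta)$-private protocol has error $\alpha+O(B/(m\delta-m+1))$.*

*Proof.* For 1) and 2), put $\lambda=\delta/(2\sqrt B)$. At history $v$, the speaker $i$ will send bit $a$ with probability proportional to $e^{-\lambda V_{va}(f_i)}$, where $V_{va}$ is 1-Lipschitz in $\|\cdot\|_\infty$. Each bit is then $(2\lambda,0)$-private and contributes at most $2\lambda(e^{2\lambda}-1)\le8\lambda^2$ to the relative entropy. By Pinsker's inequality the protocol is $(0,\delta)$-private.

1) Let $V_v(f_i)$ be the distance from $f_i$ to the members of $\mathcal F_i$ consistent with agent $i$'s bits in $v$. A bit that leaves no consistent member is never sent. Since $V_v=\min_aV_{va}$, each bit increases the speaker's distance by at most $\sup_t te^{-\lambda t}\le1/\lambda$ in expectation. The output has error at most $\alpha$ on every instance consistent with the final transcript. Its expected error on the true instance is thus at most $\alpha+2B/(m\lambda)$.

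2) Fix the best seed. Let $p_t$ be the probability with which the $t$th bit was chosen, given the history and the speaker's objective. Define
$$
\mathcal J=\mathbb E\sum_i f_i(\omega)+\lambda^{-1}\,\mathbb E\sum_{t=1}^B\ln(2p_t).
$$
The second term always lies in $[0,B/\lambda]$. For $i=1,\dots,m$ in turn, replace agent $i$'s rule by one minimizing $\mathcal J$.

By independence, the conditional laws of the other objectives given a history depend neither on $f_i$ nor on agent $i$'s rule. The minimizer is therefore given by backward induction. At a leaf, $V$ is $f_i(\omega)$ plus a constant depending on the leaf. At another agent's node, $V$ is a fixed average over the children. At agent $i$'s node,
$$
V_v=-\lambda^{-1}\ln\big(\tfrac12e^{-\lambda V_{v0}}+\tfrac12e^{-\lambda V_{v1}}\big),
$$
and the optimal rule has the required form. All these functions are 1-Lipschitz. Since $\mathcal J$ never increases, the average error grows by at most $B/(m\lambda)$.

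3) Given the seed, at most $2^B$ outputs are possible, and the best of them has expected error at most $\alpha$. Each agent publishes its values at these candidates with Laplace noise of scale $2^B/(\epsilon+\delta)$, and the smallest noisy sum is selected. This gives the stated error. It is $(\epsilon+\delta,0)$-private, hence $(\epsilon,\delta)$-private.

4) Choose one agent uniformly at random. All the others publish their objectives. The chosen agent samples a candidate with probability proportional to $e^{-\lambda\sum_if_i(\omega)}$, where now $2\lambda=m\delta-m+1$. Adjacent instances give total variation distance at most $(m-1+2\lambda)/m=\delta$. The additional error is at most $B/(m\lambda)$. ∎

The rest of the paper shows that the exponential dependence in 3) and the condition on $\delta$ in 4) are necessary.

## IV. A Hard Problem and Its Quantized Algorithm

We first build a problem for two agents. Each holds a set of *keys*, which determines a large table. If the tables are far apart, a short random test supplies an optimal decision. If they are close, agent 2 names a row, and agent 1 finds an optimal decision in that row of its own table. However, the rows that agent 2 can use are all altered by one particular key, which agent 1 does not know.

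### A. Parameters and tables

Let $n$ be a large integer. The following parameters are all polynomial in $n$ or $1/n$:
$$
\begin{gathered}
Q=n^5,\quad r=Q^2,\quad \Gamma=(n^2r)^2,\quad s_1=n^8,\quad M=(ns_1)^6,\quad M_0=3\Gamma M,\\
s_2=n^8M_0^2,\quad \gamma=\frac1{n^2M_0s_2},\quad K=\frac n\gamma,\quad d=(2s_2)^3,\quad N=d^2 .
\end{gathered}
$$
Choose $\tau$ so that a standard Gaussian exceeds $\tau-1$ with probability $\gamma$.

**Lemma 1.** *There are vectors $\sigma_{z,k}\in d^{-3}\mathbb Z^d$ of Euclidean norm at most one, for $z\in[N]$ and $0\le k\le K$, such that:*

1. *the Gram matrix of any $s_2$ of them is at least $I/3$;*
2. *for every $\eta\in\mathbb R^d$, all but a fraction $\Gamma^{-1/2}$ of the indices $z$ satisfy $\max_{k\ge1}|\langle\sigma_{z,k},\eta\rangle|\le\Gamma|\langle\sigma_{z,0},\eta\rangle|$.*

*Proof.* See Appendix B. ∎

For $u\in\mathbb R^d$, put
$$
g_{z,0}(u)=M_0\langle\sigma_{z,0},u\rangle,\qquad g_{z,k}(u)=M\langle\sigma_{z,k},u\rangle\quad(k\ge1).
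$$
Let $W=\{-nM,\dots,nM\}$. Fix a map $H:\mathbb Z\to\mathbb F_2^b$ that vanishes outside $W$, and write $H(J)=\sum_{a\in J}H(a)$. We require distinct subsets of $W$ of size at most six to have distinct sums. A random map achieves this with $b=O(\log n)$.

A *cell* is a triple of integers $(z,q,k)$ with $z\in[N]$, $|q|\le nM_0$ and $k\in[K]$. The *table of $u$* is
$$
\psi_u(z,q,k)=\begin{cases}H(\lfloor g_{z,k}(u)\rfloor),&|g_{z,0}(u)-q|\le2,\\0,&\text{otherwise.}\end{cases}
$$
There are finitely many such tables. A *key set* is a finite set $\mathcal D$ whose elements each carry one of these tables, with every table occurring. Fix a key $y(u)$ that carries $\psi_u$ and depends only on $\psi_u$. For $X\subset\mathcal D$, let $\psi_X$ be the sum of the tables of the keys in $X$. This combines locality-sensitive hashing [18] with the parity tables of [19].

Call $X_1,X_2\subset\mathcal D$ *close* if $\psi_{X_1}+\psi_{X_2}$ is a sum of at most $r$ tables $\psi_u$. A *test* is a map $\phi:2^{\mathcal D}\to\mathbb Z_Q$ that changes by at most one when a key is added or removed.

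**Lemma 2.** *There are a key set and a random tuple of tests $(\phi_1,\dots,\phi_L)$ with the following property. If $X_1,X_2$ are not close, then with probability $1-O(n^{-2})$ some $j$ has $|\phi_j(X_1)-\phi_j(X_2)|\ge n^3$. One can arrange either that*

1. *$L=1$, or that*
2. *$L=O(\log n)$ and the tuple is specified by $O(\log^2n)$ random bits.*

*Proof.* See Appendix C. ∎

### B. Objective functions

There are two kinds of decisions. A *test decision* is a pair $(\phi,t)$, where $\phi$ is a test that can occur in Lemma 2 and $t\in\mathbb Z_Q$. A *table decision* $(z,q,k,v)$ is a cell together with a value $v\in\mathbb F_2^b$. There are polynomially many table decisions.

Agent 1's objective $h_1$ is specified by $X_1\subset\mathcal D$ and a real vector $\xi$ indexed by table decisions. Agent 2's objective $h_2$ is specified by $X_2\subset\mathcal D$ and $u\in\mathbb R^d$. On test decisions,
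$$
h_1=\min\Big\{1,\frac{|\phi(X_1)-t|}{n^3}\Big\},\qquad h_2=1-\min\Big\{1,\frac{|\phi(X_2)-t|}{n^3}\Big\}. \tag{2}
$$
On table decisions,
$$
\begin{aligned}
h_1&=\min\{1,(\tau-\xi_{z,q,k,v})_+\},\\
h_2&=\min\Big\{1,\ (|g_{z,0}(u)-q|-1)_++\min_J\max_{a\in J}(|g_{z,k}(u)-a|-2)_+\Big\}.
\end{aligned} \tag{3}
$$
Here $J$ ranges over subsets of $W$ with $H(J)=v+\psi_{X_2}(z,q,k)$. An empty maximum is $0$ and an empty minimum is $\infty$.

The pair $(X_1,\xi)$ is *admissible* if for every $(z,q)$ there is a $k$ such that $v=\psi_{X_1}(z,q,k)$ has $\xi_{z,q,k,v}\ge\tau$. The pair $(X_2,u)$ is *admissible* if $|\langle\sigma_{z,k},u\rangle|\le n/2$ for all $z,k$. Each agent's class consists of the objectives with admissible parameters. An agent may use any admissible parameters that represent its objective.

> **Algorithm 1: Three-round quantized optimization**
>
> Public parameters: the vectors $\sigma_{z,k}$, the map $H$, and the key set. The tests come from the seed in case 1) of Lemma 2. In case 2), agent 2 draws them and announces them in the first round.
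>
> 1. Agent 2 draws $z\in[N]$ uniformly and sends $z$ and $q=\lfloor g_{z,0}(u)\rfloor$.
> 2. Agent 1 finds $k$ such that $v=\psi_{X_1}(z,q,k)$ has $\xi_{z,q,k,v}\ge\tau$. It sends $k$, $v$ and all values $\phi_j(X_1)$.
> 3. Among $(z,q,k,v)$ and the decisions $(\phi_j,\phi_j(X_1))$, agent 2 announces the index of one that minimizes $h_2$.

For $m$ agents, we give each pair $i<j$ its own copy of this problem, with $i$ as agent 1 and $j$ as agent 2. A decision $\omega$ has one component for each pair. The objective $f_i$ is $n$ times the sum of the $m-1$ functions held by agent $i$. Call this problem $\mathsf P_n$. Algorithm 1 is run on all copies in parallel.

## V. Accuracy Analysis

**Theorem 2.** *Every instance of $\mathsf P_n$ has optimal value zero. Algorithm 1 returns an exact minimizer with probability $1-O(n^{-2})$ and has error $O(1/n)$. It sends $O(\log n)$ bits with a public seed, or $O(\log^2n)$ bits without one.*

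*Proof.* Consider one copy. Every candidate in step 3 has $h_1=0$, so it suffices to find one with $h_2=0$. If $X_1,X_2$ are not close, Lemma 2 and (2) provide one with probability $1-O(n^{-2})$.

Otherwise $\psi_{X_1}+\psi_{X_2}=\sum_l\psi_{u_l}$, with at most $r$ terms. Except with probability $r\Gamma^{-1/2}=n^{-2}$, the index $z$ satisfies part 2) of Lemma 1 for every $\eta=u_l-u$.

Fix such a $z$ and suppose $\psi_{u_l}(z,q,k)\neq0$. Then $|g_{z,0}(u_l)-g_{z,0}(u)|\le3$. Whichever $k$ agent 1 chose, it follows that
$$
|g_{z,k}(u_l)-g_{z,k}(u)|\le 3\Gamma M/M_0=1 .
$$
Each nonzero term is therefore $H(a)$ for some $a\in W$ within distance two of $g_{z,k}(u)$. Hence $v+\psi_{X_2}(z,q,k)=H(J)$ for a set $J$ of such integers, and $h_2(z,q,k,v)=0$.

A union bound over copies gives $f(\omega)=0$ with probability $1-O(n^{-2})$. Since $0\le f=O(n)$, the claims on optimal value and error follow. Each of $z,q,k,v$ and $\phi_j(X_1)$ takes $O(\log n)$ bits, so Lemma 2 gives the bit counts. ∎

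## VI. Privacy Analysis

We now show that no private protocol solves $\mathsf P_n$. Lemma 3 says that two agents can find a common element of independent sparse sets only if one of them discloses a great deal. Lemmas 4 and 5 use this to produce two nearby instances whose successful transcripts barely overlap. Privacy enters only in Theorem 3.

A random subset $S$ of a finite set $E$ is *$(p,s)$-spread* if $\Pr(A\subset S)\le p^{|A|}$ whenever $|A|\le s$. A list of distinct elements of $E$ is *overfull* for $S$ if, for some $j$, more than $3pj+s$ of its first $j$ entries lie in $S$.

**Lemma 3.** *Let two agents run a protocol on independent inputs. Suppose agent $i$'s input determines a $(p_i,s_i)$-spread set $S_i\subset E$, and the transcript determines an element $\nu^*\in E$.*

1. *Any fixed list is overfull for $S_i$ with probability at most $|E|3^{-s_i}$.*
2. *There are lists $\mathcal L_1,\mathcal L_2$, determined by the transcript, such that*
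$$
\Pr(\nu^*\in S_1\cap S_2,\ \text{neither $\mathcal L_i$ is overfull for $S_i$})=O(p_1s_2+p_2s_1).
$$

*Proof.* See Appendix D. ∎

Let $w=(X,\xi,u)$ have independent components, with $X$ a uniform subset of $\mathcal D$ and $\xi,u$ standard Gaussian. The *state* $w$ specifies $h_1$ and $h_2$ by taking $X_1=X_2=X$. Put $\theta_i=n/s_i$, and define the following moves, identified with their Markov operators:

- $T_1$ replaces $\xi$ by a Gaussian copy with correlation $1-\theta_1$.
- $T_2$ replaces $u$ by a Gaussian copy with correlation $1-\theta_2$.
- $\Sigma$ replaces $X$ by $X\triangle\{y(u)\}$.
- $T_3=\Sigma T_2\Sigma$.

Each move preserves the law of $w$. The $T_i$ are self-adjoint with $0\preceq T_i\preceq I$. The involution $\Sigma$ commutes with $T=(T_1+T_2+T_3)/3$. Thus $U=T^n\Sigma$ is self-adjoint. Let $w'$ be obtained from $w$ by the walk $U$.

A decision is *good* at $w$ if $h_1+h_2<1/2$ there. A table decision is *fresh* at $w$ if $\xi_{z,q,k,v}>\tau-1$ and
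$$
v=\psi_X(z,q,k)+H(J)\quad\text{for some nonempty }J\subset W\cap\big(g_{z,k}(u)-3,\ g_{z,k}(u)+3\big). \tag{4}
$$

**Lemma 4.** *With probability $1-O(1/n)$, the following all hold.*

1. *Both $w$ and $w'$ are admissible.*
2. *Their objectives satisfy $\|h_i-h_i'\|_\infty\le3n^{-2}$ for $i=1,2$.*
3. *Every decision that is good at $w$ is fresh at $w$ or at $w'$.*

*Proof.* A standard Gaussian exceeds $\tau$ with probability $\gamma e^{-O(\sqrt{\log n})}\ge\sqrt n/K$. So each $(z,q)$ violates admissibility with probability at most $e^{-\sqrt n}$. A union bound and a Gaussian tail bound for $u$ give 1).

In each Gaussian move, every coordinate of $\xi$ and every $g_{z,k}(u)$ changes by a centered Gaussian of variance at most $2n^{-7}$. Except with probability $e^{-\Omega(n)}$, all these changes are at most $n^{-3}$. Assume this and 1).

The move $\Sigma$ leaves (3) unchanged. Indeed, whenever it alters a cell, it toggles $\lfloor g_{z,k}(u)\rfloor$ in each feasible $J$, and this element contributes zero to the maximum. A Gaussian move changes (3) by at most $2n^{-3}$. The walk applies $\Sigma$ at most $2n+1$ times, and each application changes (2) by at most $n^{-3}$. This proves 2).

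Since $X_1=X_2$, we have $h_1+h_2=1$ on all test decisions. A good decision is thus a table decision with $\xi_{z,q,k,v}>\tau-1/2$ and $|g_{z,0}(u)-q|<3/2$. If the minimizing $J$ in (3) is nonempty, the decision is fresh at $w$.

Otherwise $v=\psi_X(z,q,k)$. The walk applies $\Sigma$ an odd number of times, at points $\tilde u$ whose values $g(\tilde u)$ are within $n^{-2}$ of both $g(u)$ and $g(u')$. Each application therefore adds to this cell one term $H(a)$, with $a\in W$ and $|a-g_{z,k}(u')|<2$. Consequently $v=\psi_{X'}(z,q,k)+H(J')$ for a set $J'$ of such integers, and $|J'|$ is odd. Since also $\xi'_{z,q,k,v}>\tau-1$, the decision is fresh at $w'$. ∎

**Lemma 5.** *Consider any two protocols with the same transcript space and output map, in which agent 1 sees $(X,\xi)$ and agent 2 sees $(X,u)$. Let $P_w$ and $P'_w$ be their transcript laws. Then*
$$
\mathbb E\big[(P_w\wedge P'_{w'})(\text{the output is good at }w)\big]=O(n^{-1/2}).
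$$

*Proof.* **Step I: a fresh output is a common element of two sparse sets.** Fix $X$, so that the remaining inputs $\xi$ and $u$ are independent. Let $E=[N]\times[K]\times W$.

Put $(z,k,a)$ in $S_1$ if there are $q$ and $J\subset W\cap[a,a+5]$, with $a\in J$, such that $v=\psi_X(z,q,k)+H(J)$ has $\xi_{z,q,k,v}>\tau-1$. By the choice of $H$, different elements of $E$ depend on disjoint coordinates of $\xi$. Hence $S_1$ is $(p_1,s_1)$-spread with
$$
p_1=32(2nM_0+1)\gamma=O(1/(ns_2)).
$$
Put $(z,k,a)$ in $S_2$ if $|g_{z,k}(u)-a|<3$. Requiring $j\le s_2$ given elements to lie in $S_2$ confines at least $j/6$ distinct projections $\langle\sigma_{z,k},u\rangle$ to intervals of length $6/M$. By Lemma 1, their joint density is at most one. Hence $S_2$ is $(p_2,s_2)$-spread with
$$
p_2=(6/M)^{1/6}=O(1/(ns_1)).
$$
A set $J$ in (4) has at most six elements, so it is determined by $X$ and the output. For a fresh output, $\nu^*=(z,k,\min J)$ lies in $S_1\cap S_2$. Lemma 3 thus applies with bound $O(1/n)$.

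**Step II: passing to square roots.** Replace the transcript by a summary $\pi$, consisting of the output and the lists of Lemma 3 for both protocols and every $X$. The summary takes finitely many values, and passing to it can only increase the overlap.

The functions $F(w,\pi)=\sqrt{P_w(\pi)}$ and $F'(w,\pi)=\sqrt{P'_w(\pi)}$ are unit vectors in $L^2$, with counting measure on $\pi$. Let $C$ be the set of pairs $(w,\pi)$ whose output is fresh at $w$. By Lemma 4, the inequality $\min(a,b)\le\sqrt{ab}$ and the self-adjointness of $U$, the quantity to be bounded is at most
$$
\langle \mathbf 1_CF,UF'\rangle+\langle \mathbf 1_CF',UF\rangle+O(1/n). \tag{5}
$$
The two inner products are symmetric, so we treat the first. Let $D_i$ be the set of $(w,\pi)$ for which the first protocol's list $\mathcal L_i$, at the given $X$, is overfull for $S_i$. Put $G=UF'$. Then
$$
\langle \mathbf 1_CF,G\rangle\le\|\mathbf 1_{C\setminus(D_1\cup D_2)}F\|+\|\mathbf 1_{D_1}G\|+\|\mathbf 1_{D_2}G\|. \tag{6}
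$$
The first term is $O(n^{-1/2})$ by Step I.

**Step III: $G$ has little mass on $D_i$.** Since $G=T^n\Sigma F'$, the spectral theorem gives
$$
\|(I-T_i)G\|^2\le\langle G,(I-T_i)G\rangle\le3\langle G,(I-T)G\rangle\le3\max_{0\le t\le1}t^{2n}(1-t)\le\frac2n .
$$
Fix $\pi$ and all components of $w$ except the Gaussian vector on which $T_i$ acts. By Lemma 3, the corresponding section of $D_i$ has measure at most $|E|3^{-s_i}\le e^{-s_i}$. Lemma 7 in Appendix A then bounds the operator norm of $\mathbf 1_{D_i}T_i$ by $e^{-s_i\theta_i/4}=e^{-n/4}$. Therefore
$$
\|\mathbf 1_{D_i}G\|\le\|\mathbf 1_{D_i}T_iG\|+\|(I-T_i)G\|\le e^{-n/4}+\sqrt{2/n}.
$$
Substituting into (6) and (5) completes the proof. ∎

**Theorem 3.** *For every $m\ge2$ there is $c>0$ such that, for all large $B$, some $m$-agent problem has the following properties.*

1. *A $B$-bit protocol with three rounds has error at most $2^{-cB}$.*
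2. *For all $\epsilon,\delta\ge0$, every $(\epsilon,\delta)$-private protocol has an instance on which*
$$
\Pr\big(f(\omega)-\min f<2^{cB}\big)\le\frac{m}{m-1}\,\delta+e^{2\epsilon}2^{-cB}. \tag{7}
$$

*If the protocol in 1) may not use a public seed, the same holds with $c\sqrt B$ in place of $cB$.*

*Proof.* Consider a private protocol for $\mathsf P_n$. An agent with inadmissible parameters is assigned a fixed objective from its class when running the protocol.

Draw $(w,w')$ independently for each pair of agents. Let $f_i$ and $f_i'$ be built from the unprimed and primed states, respectively. By Lemma 4, with probability $1-O(1/n)$ all parameters are admissible and $\|f_i-f_i'\|_\infty\le3m/n\le1$ for every $i$.

Let $P$ be the transcript law on $(f_1,\dots,f_m)$. Let $P^i$ be the law when $f_i$ is replaced by $f_i'$, and $P^{ij}$ the law when both $f_i$ and $f_j$ are replaced. Expectations below are over the states and a transcript drawn from $P$. Define
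$$
\beta_i=\min\Big\{1,\ e^\epsilon\frac{dP^i}{dP}\Big\}.
$$
We have $\int\beta_i\,dP=1-\sup_S\big(P(S)-e^\epsilon P^i(S)\big)$. Privacy therefore gives
$$
\mathbb E\beta_i\ge1-\delta-O(1/n). \tag{8}
$$
Let $\mathcal G$ be the event that every component of the output is good at its unprimed state. Fix $i<j$ and condition on the states of all other pairs. The remaining agents then have fixed objectives and can be simulated by agent $i$. So $P$ and $P^{ij}$ have the form $P_w$ and $P'_{w'}$ of Lemma 5. By Lemma 6 in Appendix A,
$$
\beta_i\beta_j\le e^{2\epsilon}\min\{1,dP^{ij}/dP\}.
$$
Lemma 5 now yields
$$
\mathbb E[\mathbf 1_{\mathcal G}\beta_i\beta_j]=O(e^{2\epsilon}n^{-1/2}). \tag{9}
$$
On $[0,1]^m$ we have $\sum_i\beta_i\le1+\sum_{i<j}\beta_i\beta_j$, because both sides are multilinear and the inequality holds at the vertices. Use this bound on $\mathcal G$, and $\sum_i\beta_i\le m$ elsewhere. With (8) and (9), we obtain
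$$
m(1-\delta)\le\Pr(\mathcal G)+m\big(1-\Pr(\mathcal G)\big)+O(e^{2\epsilon}n^{-1/2}).
$$
Thus $\Pr(\mathcal G)\le\frac m{m-1}\delta+O(e^{2\epsilon}n^{-1/2})$.

On admissible instances the optimal value is zero, so error below $n/(2m)$ implies $\mathcal G$. By averaging, on some instance the probability of such an error obeys the same bound. Finally, take $n=\lfloor2^{c'B}\rfloor$, or $n=\lfloor2^{c'\sqrt B}\rfloor$ in the seedless case, with $c'>0$ small. Theorem 2 gives 1), and both claims hold with $c=c'/3$. ∎

Define the *price of privacy* as the supremum, over $m$-agent problems, of the least private error minus the least $B$-bit error. Theorems 1 and 3 give the following.

**Corollary 1.** *Fix $m\ge2$ and $\epsilon,\delta\ge0$, not both zero. The price of privacy is $2^{\Theta(B)}$ if $\delta<1-1/m$, and $O(B)$ if $\delta>1-1/m$.*

**Remark 3.** The coefficient $m/(m-1)$ in (7) is optimal. For $\delta\le1-1/m$, run the protocol from part 4) of Theorem 1, with $2\lambda=1/B$, with probability $m\delta/(m-1+1/B)$. Otherwise output a fixed decision. This is $(0,\delta)$-private, and its expected error is $O(B^2)$ when the protocol is run. The same sampling rule shows that a trusted coordinator achieves error $O(B/\delta)$, so the exponential gap is caused by decentralization.

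**Corollary 2.** *Fix $m$, $\epsilon$ and $\delta<1-1/m$. The gap between $B$-bit error $2^{-\Omega(B)}$ and private error $2^{\Omega(B)}$ also occurs for some problem of each of the following kinds:*

1. *linear objectives on a simplex, adjacent when their gradients differ by at most one in $\ell_\infty$;*
2. *Lipschitz objectives on $\mathbb R$ with Lipschitz derivatives, adjacent when their derivatives differ by at most one everywhere;*
3. *sums of per-record losses with values in $\{-1,0,1\}$, adjacent when the datasets differ in one record.*

*Proof.* For 1), extend each $f_i$ linearly to the simplex over $\Omega$. For 2), identify $\Omega$ with $\mathbb Z_{|\Omega|}$ and set
$$
\tilde f_i(4j+t)=f_i(j)\cos^2(\pi t/8)+f_i(j+1)\sin^2(\pi t/8),\qquad 0\le t\le4 .
$$
Adjacent $f_i$ give derivatives that differ by at most $\pi/4$. In both cases, a continuous output can be rounded randomly to $\Omega$ with the same expected error. Theorem 3 therefore applies.

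For 3), take the datasets of a sufficiently large fixed size whose losses sum to $\lfloor f_i\rfloor$ for some $f_i\in\mathcal F_i$. Algorithm 1 still applies. For the lower bound we use an averaging argument in the spirit of [20].

Given $f_i$, reserve $A$ slots for each $\chi\in\{-1,0,1\}^\Omega$. Fill the first $a_\chi$ of them with $\chi$ and the rest with zero, where the $a_\chi$ are independent and uniform on $[A]$. In further slots, write $\lfloor f_i\rfloor-\sum_\chi a_\chi\chi$ in a fixed way as a sum of signed unit vectors.

For adjacent objectives, $\lfloor f_i'\rfloor=\lfloor f_i\rfloor+\chi$ for some $\chi$. Raising $a_\chi$ by one couples the two datasets so that they differ in at most one record, except with probability $1/A$. An $(\epsilon,\delta)$-private protocol on datasets thus gives an $(\epsilon,\delta+1/A)$-private protocol for $\mathsf P_n$, with error larger by at most one. Choose $A$ with $\delta+1/A<1-1/m$. ∎

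**Remark 4.** These results rule out a general principle. They do not contradict privacy guarantees for particular algorithms, such as those in [3]–[5]. The hard classes are built for the purpose and the constant $c$ is small. The decision sets, and the datasets in Corollary 2, are very large.

## VII. Conclusions

We have determined the worst-case cost of privacy for problems solvable with $B$ bits. It is polynomial in $B$ for deterministic quantization, and on average for independent objectives. For stochastic quantization with shared randomness it is $2^{\Theta(B)}$ whenever $\delta<1-1/m$. It becomes linear or better only when $\delta$ is so large that all agents but one may publish their data.

Two questions remain open. Without shared randomness, our bounds leave the price between $2^{\Omega(\sqrt B)}$ and $2^{O(B)}$. Our lower bound also concerns finding a minimizer, and does not settle the corresponding question for estimating a real-valued function, the setting of [9].

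## Appendix

### A. Some preliminary results

The first lemma is the standard rectangle property of communication protocols.

**Lemma 6.** *Independent inputs remain independent given any prefix of the transcript, and a message changes only the conditional law of its sender's input. In the notation of Theorem 3, $dP^{ij}/dP=(dP^i/dP)(dP^j/dP)$ holds $P$-almost surely.*

*Proof.* Each message is drawn from a kernel that depends on the history and on one input. The first statement follows by induction. For the same reason, the likelihood ratio of a finite prefix is a product with one factor for each agent whose input changes. Likelihood ratios of prefixes converge almost surely to that of the whole transcript. ∎

**Lemma 7.** *Let $T$ be the Gaussian noise operator with correlation $1-\theta$, where $0<\theta<1$. If $D$ has Gaussian measure $\mu$, then $\|\mathbf 1_DT\|_{2\to2}\le\mu^{\theta/4}$.*

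*Proof.* Nelson's inequality [21] states that $\|Tg\|_2\le\|g\|_{1+(1-\theta)^2}$, and the right side is at most $\|g\|_{2-\theta}$. For $g$ supported on $D$, Hölder's inequality bounds this by $\mu^{\theta/4}\|g\|_2$. Take adjoints. ∎

**Lemma 8** ([22, Theorem 1]). *There is an absolute constant $c_0>0$ with the following property. If $g:\mathbb F_2^\ell\to\mathbb F_2$ has relative distance $\Delta$ from the polynomials of degree at most $t$, then its sum over a uniformly random affine subspace of dimension $t+1$ is nonzero with probability at least $\min\{2^t\Delta,c_0\}$.*

### B. Proof of Lemma 1

Draw independent uniform unit vectors and round their coordinates toward zero to multiples of $d^{-3}$. Rounding moves each vector by at most $d^{-5/2}$, which is negligible below. For a uniform unit vector $\sigma$ and a fixed unit vector $\eta$,
$$
\Pr\big(\sqrt d\,|\langle\sigma,\eta\rangle|>t\big)\le2e^{-t^2/2},\qquad \Pr\big(\sqrt d\,|\langle\sigma,\eta\rangle|<t\big)=O(t).
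$$
With probability $1-o(1)$, all inner products between distinct vectors are at most $d^{-1/3}=1/(2s_2)$ in absolute value. Gershgorin's theorem then gives 1).

For a fixed unit $\eta$, an index $z$ violates the inequality in 2) only if $\sqrt d\max_{k\ge1}|\langle\sigma_{z,k},\eta\rangle|>\Gamma^{1/3}$ or $\sqrt d\,|\langle\sigma_{z,0},\eta\rangle|<\Gamma^{-2/3}$. This has probability $O(\Gamma^{-2/3})$.

Violation is determined by the signs of the linear forms $\langle\sigma_{z,k}\pm\Gamma\sigma_{z,0},\eta\rangle$. For any $2N$ blocks of vectors, these forms have $n^{O(d)}$ sign patterns as $\eta$ varies. By the Vapnik–Chervonenkis inequality [23], the probability that some $\eta$ has a violating fraction above $\Gamma^{-1/2}$ is at most $n^{O(d)}e^{-\Omega(N/\Gamma)}=o(1)$. ∎

### C. Proof of Lemma 2

A sum of $\Omega(Q^2)$ independent random signs takes each residue modulo $Q$ with probability $O(1/Q)$. This is because the binomial law is unimodal and here has largest atom $O(1/Q)$. Such a sum is therefore within $n^3$ of zero in $\mathbb Z_Q$ with probability $O(n^{-2})$.

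For case 1), use one key for each table. Give each key an independent random sign, and let $\phi(X)$ be the sum of the signs in $X$ modulo $Q$. If $X_1,X_2$ are not close, then $|X_1\triangle X_2|>Q^2$, and the claim follows.

For case 2), we proceed in three steps.

**Step I: the key set.** The table $\psi_u$ is determined by the signs of polynomially many affine forms in $u$, whose coefficients have $O(\log n)$ bits. Every feasible sign pattern is realized by a rational $u$ of polynomial bit length [24, Ch. 10]. The set of tables is therefore the range of a Boolean circuit with $\ell=n^{O(1)}$ wires.

Let $\mathcal D\subset\mathbb F_2^\ell$ be the set of consistent assignments to these wires. It is defined by equations of degree at most two, one for each gate. The table of a key is read from the output wires, so it is a linear function of the key.

**Step II: one test.** Choose $\rho$ with $2^{\rho-2}\le r<2^{\rho-1}$. Take a uniformly random subspace of codimension $\rho$, and give each of its cosets $A$ an independent sign $\varsigma_A$. Set
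$$
\phi(X)=\sum_A\varsigma_A\cdot\big(|X\cap A|\bmod2\big)\pmod Q .
$$
Each key lies in exactly one coset, so $\phi$ is a test. Let $g$ be the indicator of $X_1\triangle X_2$.

Suppose $g$ differs from a polynomial of degree at most $\ell-\rho-1$ exactly on a set $Z$ with $|Z|\le2^{\rho-2}$. Polynomials of degree below $\ell$ sum to zero over $\mathbb F_2^\ell$. Hence
$$
\sum_{y\in X_1\triangle X_2}R(y)=\sum_{y\in Z}R(y)\qquad\text{whenever }\deg R\le\rho. \tag{10}
$$
Fix $y\in Z$. By a union bound, some affine subspace of codimension $\rho-2$ contains $y$ and no other point of $Z$. Its indicator has degree $\rho-2$. Multiply it by any equation defining $\mathcal D$ and apply (10). The left side vanishes, so $y$ satisfies that equation. Thus $Z\subset\mathcal D$. Taking $R$ linear in (10) gives $\psi_{X_1}+\psi_{X_2}=\psi_Z$, so $X_1$ and $X_2$ are close.

If they are not close, $g$ therefore has relative distance more than $2^{\rho-2-\ell}$ from degree $\ell-\rho-1$. By Lemma 8, a random coset meets $X_1\triangle X_2$ in an odd number of points with probability at least $\min\{1/8,c_0\}$. So with constant probability, $\Omega(2^\rho)=\Omega(Q^2)$ of the cosets do. In that event $\phi(X_1)-\phi(X_2)$ is a sum of $\Omega(Q^2)$ independent signs. One test thus succeeds with constant probability, and $O(\log n)$ independent tests all fail with probability at most $n^{-2}$.

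**Step III: reducing the randomness.** We use Newman's sampling argument [25]. Both $\psi_X$ and every $\phi(X)$ depend only on the sums over $X$ of the monomials of degree at most $\rho$. There are at most $h=(\ell+1)^\rho=2^{O(\log^2n)}$ such monomials, so at most $4^h$ pairs $(X_1,X_2)$ need to be considered.

Sample $O(n^4h)$ tuples of tests independently. By Hoeffding's inequality and a union bound, some such collection has a failing fraction of at most $2n^{-2}$ for every pair that is not close. A uniform member of it is specified by $O(\log^2n)$ bits. ∎

### D. Proof of Lemma 3

For 1), let $Y$ count the first $j$ entries that lie in $S_i$. Spreadness gives
$$
\mathbb E[Y(Y-1)\cdots(Y-s_i+1)]\le(p_ij)^{s_i}.
$$
If $Y>3p_ij+s_i$, this product is at least $(3p_ij)^{s_i}$. Apply Markov's inequality and sum over $j\le|E|$.

For 2), start with empty lists, and call agent $i$ *active* while its list is not overfull. After each message of agent $i$, repeat the following for as long as possible: append to $\mathcal L_i$ the first $\nu\notin\mathcal L_i$ with
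$$
\Pr(\nu\in S_i,\ i\text{ is active}\mid\text{current history})>6p_i. \tag{11}
$$
The lists depend only on the transcript. No element satisfies (11) initially. By Lemma 6, no element outside $\mathcal L_i$ satisfies it while the other agent's list is being updated.

Call an appended entry a *hit* if it lies in $S_i$ and agent $i$ was active just before it was appended. Let $Z_i$ count the hits. By (11), $\mathbb EZ_i\ge6p_i\,\mathbb E|\mathcal L_i|$. By the definition of activity, $Z_i\le3p_i|\mathcal L_i|+s_i+1$. Together these give $\mathbb EZ_i\le2(s_i+1)$.

Now suppose that $\nu^*\in S_1\cap S_2$ and both agents stay active throughout. There are three cases.

- *The element $\nu^*$ is listed first by agent 1.* It is then a hit that lies in $S_2$, appended while it is outside $\mathcal L_2$ and agent 2 is active. By conditional independence, the expected number of such hits is at most $6p_2\,\mathbb EZ_1$.
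- *It is listed first by agent 2.* In the same way, this has probability at most $6p_1\,\mathbb EZ_2$.
- *It is never listed.* Given any finite history, an unlisted element lies in both sets, with both agents staying active, with probability at most $36p_1p_2$. By martingale convergence the same bound holds given the whole transcript, which determines $\nu^*$.

The total is at most $12p_2(s_1+1)+12p_1(s_2+1)+36p_1p_2$. ∎
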